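# When Is the Square Root Necessary? Sharp Rates for Estimated Maximin Sampling Rules in Two-phase Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-phase study with several parameters needs a sampling rule that serves all of them. Wang, Wang and Miao (2023) propose a global maximin rule and a constrained one, which mixes the rules that are optimal for the individual parameters. If a pilot sample of size $m$ estimates the conditional means and variances at rate $m^{-\delta}$, their guarantee for both rules is at best $m^{-\delta/2}$, under quadratic growth conditions. This paper determines how far that guarantee can be improved. We consider the mean of a bounded $d$-dimensional outcome, a uniform benchmark, and a first-phase variable known to be uniform on $[0,1]^q$. The conditional means and standard deviations are $s$-Hölder, the latter are bounded away from zero, and $\delta=s/(2s+q)$. Under its growth condition, the global rule has minimax sup-norm exponent $\delta$. Under its own growth condition, the constrained rule has exponent $\delta/2$ when $d\ge4$, although the square root can be removed at each fixed distribution. Without growth conditions, the exponents are $\gamma\min(1/2,2\delta)$ for the global rule with $d\ge2$ and $\gamma\delta$ for the constrained rule with $d\ge4$, where $\gamma=\min\{\delta,1/(2+q)\}$. The bounds match up to logarithms, provided the constants defining the classes are not too restrictive.

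## 1 Introduction

Cohort and validation studies can often afford an assay or a chart review for only some of their subjects. A two-phase design uses variables recorded on everyone to decide who is measured. The best sampling probabilities depend on unknown conditional variances, so they are commonly learned from a pilot sample (McIsaac and Cook, 2015).

For one parameter, the target is a version of the Neyman allocation (Gilbert et al., 2014). For several parameters, Yang et al. (2025) develop multiwave designs that minimize a weighted sum of variances. Wang, Wang and Miao (2023), henceforth WWM, maximize the smallest relative improvement over a benchmark. Their *global* rule optimizes over all rules within the budget. Their *constrained* rule optimizes over mixtures of the benchmark and the componentwise Neyman rules. With cohort size $n$, pilot fraction $\kappa_n$ and nuisance error $(n\kappa_n)^{-\delta}$, their Theorem 4 gives the sup-norm rate $(n\kappa_n)^{-\delta}+\kappa_n$ for one parameter. Their Theorem 5 gives the square root of that rate for both maximin rules.

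Related work does not decide whether this square root is needed. Yamin (2026) and Aznag et al. (2026) prove regret lower bounds for allocation among finitely many groups. Meitz and Shapiro (2025) obtain parametric rates for solutions of finite-dimensional minimax problems at a fixed distribution. Guo (2020) shows that maximin regression weights can be unstable. Maximin sampling rules have two further features: they are built from nonparametric functions, and those functions are truncated because a probability cannot exceed one.

This paper finds the minimax exponents for both rules in the Hölder model of Section 2. The contributions are as follows.

- Under its growth condition, the global rule can be estimated as fast as a single Neyman rule. The plug-in estimator achieves this rate.
- For the constrained rule with $d\ge4$, no estimator removes the square root uniformly, even with a fixed growth constant and even in $L_1$ loss. The rule with the smaller search space is therefore the harder one to estimate.
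- Without growth conditions, both rules remain well defined but have new exponents, which we determine. For $s\le1$ they are $\min(\delta/2,2\delta^2)$ and $\delta^2$.

**Table 1.** Minimax sup-norm exponents in the model of Section 2.

| Rule | With its growth condition | Without it |
|---|---|---|
| Global, $d\ge2$ | $\delta$ | $\gamma\min(1/2,2\delta)$ |
| Constrained, $d\ge4$ | $\delta/2$ | $\gamma\delta$ |

The upper bounds under growth conditions adapt standard perturbation arguments (Robinson, 1982; Bonnans and Shapiro, 2000). That literature also contains square-root instabilities of deterministic programs. The main lower bounds use the moment-matching method that Lepski et al. (1999) and Cai and Low (2011) developed for $L_1$ norms. What is new is a family of design problems in which truncation creates such a nonsmooth functional and the maximin criterion magnifies its estimation error.

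## 2 Two-phase design and maximin sampling rules

Let the first-phase variable $V$ be uniform on $[0,1]^q$, and let $Y\in\mathbb R^d$ be the expensive variable. The parameter is $E[Y]$. Write $\mu_j(V)=E[Y_j\mid V]$ and $\sigma_j^2(V)=\mathrm{Var}[Y_j\mid V]$. For a function $f$ on the cube, $Ef$ denotes its integral, even when $f$ is random.

A sampling rule is a function $\rho$ with values in $(0,1]$ and $E\rho\le\varpi$, where $\varpi\in(0,1)$ is fixed. The efficiency bound for the $j$th component is $E[\sigma_j^2/\rho]+\mathrm{Var}[\mu_j(V)]$. Let $b_j$ be its value at the benchmark $\rho_0\equiv\varpi$, and put

$$F_j(\rho)=b_j^{-1}E[\sigma_j^2(1/\rho-1/\varpi)],\qquad F=\max_jF_j .$$

The criterion maximized by WWM is $-F$.

For a positive function $\sigma$, let $N(\sigma)=\min(t_\sigma\sigma,1)$, where $t_\sigma$ is chosen so that $EN(\sigma)=\varpi$. By Theorem 1 of WWM, $N(\sigma)$ minimizes $E[\sigma^2/\rho]$ over sampling rules. Set $\rho_j=N(\sigma_j)$ and define

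$$\pi_w=\rho_0+\sum_jw_j(\rho_j-\rho_0),\qquad w\in\mathcal W=\Big\{w\ge0:\sum_jw_j\le1\Big\},$$

$$r_w=N(\sigma_w),\quad \sigma_w^2=\sum_jw_j\sigma_j^2/b_j,\qquad w\in\mathcal W^\dagger=\Big\{w\ge0:\sum_jw_j=1\Big\}.$$

The constrained rule is $\rho_{\mathcal C}=\pi_{w_{\mathcal C}}$, where $w_{\mathcal C}$ minimizes $H_{\mathcal C}(w)=F(\pi_w)$ over $\mathcal W$. The global rule $\rho_{\mathcal G}$ minimizes $F$ over all sampling rules. By Theorem 2 of WWM, it equals $r_{w_{\mathcal G}}$, where $w_{\mathcal G}$ minimizes $H_{\mathcal G}(w)=-\sum_jw_jF_j(r_w)$ over $\mathcal W^\dagger$. Strict convexity of $F$ makes both rules unique, whether or not the weights are unique.

**Condition 1.** For every $j$, $|Y_j|\le B$, $\sigma_j\ge1/B$, and the Hölder norms of order $s>0$ of $\mu_j$ and $\sigma_j$ are at most $B$.

**Condition 2.** $H_{\mathcal C}(w)-H_{\mathcal C}(w_{\mathcal C})\ge L\|w-w_{\mathcal C}\|^2$ on $\mathcal W$.

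**Condition 3.** $H_{\mathcal G}(w)-H_{\mathcal G}(w_{\mathcal G})\ge L\|w-w_{\mathcal G}\|^2$ on $\mathcal W^\dagger$.

Let $\mathcal M$ be the class of distributions satisfying Condition 1. Let $\mathcal M_{\mathcal C}$ and $\mathcal M_{\mathcal G}$ be the subclasses that also satisfy Condition 2 and Condition 3, respectively. These two conditions are Conditions S4 and S5 of WWM, each of which serves one rule in their Theorem 5. WWM state them locally, which by convexity is equivalent up to the value of $L$. Their Conditions S1–S3 hold throughout $\mathcal M$; for S1, see Lemma S1 below.

The pilot consists of $m$ independent copies of $(V,Y)$. We treat the distribution of $V$ as known and do not charge the pilot to the budget, so the term $\kappa_n$ does not arise. Define

$$\delta=\frac{s}{2s+q},\quad s'=\min(s,1),\quad \gamma=\frac{s'}{2s'+q},\quad \varepsilon_m=\Big(\frac{\log m}{m}\Big)^{\delta},\quad \Delta_m=\frac{m^{-\delta}}{\log^2m}.$$

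Unless stated otherwise, positive constants $c,C$ depend only on $s,q,d,\varpi,B,L$.

We call $a_m$ a *lower bound* for a rule $\rho$ over a class if, for some $c>0$ and all large $m$,

$$\inf_{\hat\rho}\ \sup_P\ P(\|\hat\rho-\rho\|_\infty\ge ca_m)\ge1/3 .$$

The infimum is over all estimators and the supremum is over the class. All lower bounds assume $B\ge B_0$ and $0<L\le L_0$, for constants $B_0,L_0$ that depend only on $s,q,d,\varpi$.

## 3 Estimation under quadratic growth

### 3.1 The global rule

Let $\tilde\mu_j$ and $\tilde\sigma_j$ be estimates with values in $[-B,B]$ and $[1/B,B]$, and let

$$\varepsilon=\max_j\{\|\tilde\mu_j-\mu_j\|_\infty+\|\tilde\sigma_j-\sigma_j\|_\infty\}.$$

Local polynomial regression of $Y_j$ and $Y_j^2$ gives $\varepsilon=O_P(\varepsilon_m)$ uniformly over $\mathcal M$ (Stone, 1982). A tilde on any other object from Section 2 means that it is computed from these estimates.

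**Theorem 1.** *Let $d\ge2$. On $\mathcal M_{\mathcal G}$, $\|\tilde\rho_{\mathcal G}-\rho_{\mathcal G}\|_\infty\le C\varepsilon$. Moreover, $m^{-\delta}$ is a lower bound for $\rho_{\mathcal G}$ over $\mathcal M_{\mathcal G}$.*

All proofs are in the Supplementary Material. The square root disappears because the gradient of $H_{\mathcal G}$, as well as its value, is estimated with error of order $\varepsilon$.

### 3.2 The constrained rule

The objective $H_{\mathcal C}$ has kinks where two components tie, so the same reasoning does not apply.

**Theorem 2.** *On $\mathcal M_{\mathcal C}$, $\|\tilde\rho_{\mathcal C}-\rho_{\mathcal C}\|_\infty\le C\sqrt\varepsilon$. For each $P\in\mathcal M_{\mathcal C}$, there is also a constant $C_P$ such that $\|\tilde\rho_{\mathcal C}-\rho_{\mathcal C}\|_\infty\le C_P\varepsilon$.*

The first inequality is the bound of WWM. The second doubles its exponent at any fixed distribution. Our main result shows that no method makes a polynomial improvement uniformly.

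**Theorem 3.** *Let $d\ge4$. Then $m^{-\delta/2}/\log m$ is a lower bound for $\rho_{\mathcal C}$ over $\mathcal M_{\mathcal C}$. This remains true with the $L_1$ norm in place of the sup norm.*

To see the idea, consider the function

$$\max\{(x-\beta)^2+\Lambda,\ (x+\beta)^2-\Lambda\}.$$

It grows quadratically around its minimizer for all $\beta$ and $\Lambda$. When $|\Lambda|\le2\beta^2$, the minimizer is $\Lambda/(2\beta)$. If $\beta^2=|\Lambda|$, an unknown sign of $\Lambda$ therefore causes an error of order $|\Lambda|^{1/2}$.

In our construction, components 1 and 2 are the two binding criteria, while the optimal mixture uses only $\rho_3$ and $\rho_4$. The functions $\sigma_3$ and $\sigma_4$ oscillate around their truncation threshold on two regions. One region matters mostly to component 1 and the other to component 2. The offset $\Lambda$ is then essentially a difference between integrals of negative parts. Its sign can remain undetectable at size $\Delta_m$, far above $m^{-1/2}$.

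**Remark 1.** Any multiwave pilot drawn from a cohort of size $n$ can be simulated from complete data on that cohort. Hence all our lower bounds hold for such pilots with $m$ replaced by $n$. For the choice $\kappa_n=\varpi/\log(\varpi n)$ recommended by WWM, redesigning the pilot cannot improve any exponent in Table 1.

## 4 Estimation without quadratic growth

Conditions 2 and 3 can fail, or hold only with a tiny $L$, when two outcomes have similar conditional variances. We now drop them.

For the global rule, we choose the weights on held-out data. Compute $\tilde\mu_j$ and the family $\tilde r_w$ from half of the pilot. Let $\mathbb P'$ denote the average over the other half, put $R_j=\{Y_j-\tilde\mu_j(V)\}^2$, and define

$$\hat b_j=\max\{B^{-2},\ (\varpi^{-1}-1)\mathbb P'R_j+\mathbb P'Y_j^2-(\mathbb P'Y_j)^2\},$$

$$\hat F_j(\rho)=\hat b_j^{-1}\,\mathbb P'[R_j(1/\rho-1/\varpi)].$$

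Let $\hat w$ minimize $\max_j\hat F_j(\tilde r_w)$ over $\mathcal W^\dagger$, and set $\hat\rho_{\mathcal G}=\tilde r_{\hat w}$.

**Theorem 4.** *Suppose $\varepsilon=O_P(\varepsilon_m)$ uniformly over $\mathcal M$. Then, uniformly over $\mathcal M$,*

$$\|\hat\rho_{\mathcal G}-\rho_{\mathcal G}\|_\infty=O_P\{(\varepsilon_m^2+m^{-1/2})^\gamma\},\qquad \|\tilde\rho_{\mathcal C}-\rho_{\mathcal C}\|_\infty=O_P(\varepsilon_m^\gamma).$$

*Over $\mathcal M$, $(\Delta_m^2+m^{-1/2})^\gamma$ is a lower bound for $\rho_{\mathcal G}$ if $d\ge2$, and $\Delta_m^\gamma$ is a lower bound for $\rho_{\mathcal C}$ if $d\ge4$.*

Each exponent is a product of two factors. The first, $\min(1/2,2\delta)$ or $\delta$, measures how accurately the competing criteria can be compared. The second, $\gamma$, converts that accuracy into a local error. A change of height $\eta$ on a set of diameter $\eta^{1/s'}$ has squared $L_2$ norm of order $\eta^{1/\gamma}$.

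In particular, the exponent $\delta/2$ survives without a growth condition for the global rule exactly when $q/2\le s\le1$. For the constrained rule with $d\ge4$, it never does.

## 5 Discussion

The global rule is at least as good as the constrained rule under the maximin criterion. Table 1 shows that, for $d\ge4$, it is also easier to estimate in the minimax sense. These results concern recovery of the rule, as does Theorem 5 of WWM. They do not assert an efficiency loss of the same order.

Several questions remain. We have not determined the logarithmic factors, or the exponents of the constrained rule for $d=2,3$. The construction for Theorem 3 keeps a standard deviation near its truncation threshold on a set of positive volume, and a margin condition excluding this may allow faster rates. For $s>1$, the lower bounds in Theorem 4 use the corners of the cube, so $\gamma$ may differ on other domains.

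# Supplementary Material

## S1 Preliminary results

### S1.1 Properties of the sampling rules

**Lemma S1.** *Let $\sigma,\sigma'$ take values in a fixed compact subinterval of $(0,\infty)$, on which the constants may depend.*

*(a) If $0<t<t'$ and $E\min(t'\sigma,1)\le(1+\varpi)/2$, then $E\min(t'\sigma,1)-E\min(t\sigma,1)\ge c(t'-t)$.*

*(b) We have $c\le t_\sigma\le C$, $N(\sigma)\ge c$ and $\|N(\sigma)-N(\sigma')\|_\infty\le C\|\sigma-\sigma'\|_\infty$.*

*Proof.* The set $\{t'\sigma<1\}$ has volume at least $(1-\varpi)/2$, and on it the integrands differ by $(t'-t)\sigma$. This proves (a).

For (b), note that $\varpi/\sup\sigma\le t_\sigma\le1/\inf\sigma$. Suppose without loss of generality that $t_{\sigma'}\le t_\sigma$. Then (a) gives

$$c(t_\sigma-t_{\sigma'})\le E\min(t_{\sigma'}\sigma',1)-E\min(t_{\sigma'}\sigma,1)\le C\|\sigma-\sigma'\|_\infty ,$$

and (b) follows. ∎

On $\mathcal M$, the functions $\pi_w,r_w,\tilde\pi_w,\tilde r_w$ are therefore bounded away from zero and Lipschitz in $w$ in the sup norm. Uniformly in $w$, both $\|\tilde\pi_w-\pi_w\|_\infty$ and $\|\tilde r_w-r_w\|_\infty$ are at most $C\varepsilon$. As functions on the cube, $\pi_w$ and $r_w$ are $s'$-Hölder with constant $C$.

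Since $1/x-x^2$ is convex on $(0,1]$, each $F_j-c\|\cdot\|_2^2$ is convex. For $\lambda\in\mathcal W^\dagger$, write $F_\lambda=\sum_j\lambda_jF_j$. Then, for $\rho'$ bounded away from zero,

$$F_\lambda(\rho)-F_\lambda(\rho')\ge E[\sigma_\lambda^2(\rho'-\rho)/\rho'^2]+c\|\rho-\rho'\|_2^2 .\tag{S1}$$

The function $F-c\|\cdot\|_2^2$ is also convex. Hence, if $\rho^*$ minimizes $F$ over a convex set containing $\rho$,

$$F(\rho)-F(\rho^*)\ge c\|\rho-\rho^*\|_2^2 .\tag{S2}$$

Finally, let $|f|\le1$ be $s'$-Hölder with constant $C$. Then $|f|\ge\|f\|_\infty/2$ on a cube of side $c\|f\|_\infty^{1/s'}$, so

$$\|f\|_\infty\le C\|f\|_2^{2\gamma}.\tag{S3}$$

### S1.2 A family with an undetectable sign

**Outcome distributions.** Given $\mu_j$ and $\sigma_j$ with $c\le\sigma_j^2\le A^2/2$, let the variables $Y_j-\mu_j(V)$ be conditionally independent given $V$. Let each equal $A$ or $-A$ with probability $\sigma_j^2(V)/(2A^2)$ apiece, and zero otherwise. Here $A$ is a sufficiently large constant.

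For two such distributions with the same means, the Kullback–Leibler divergence is at most $C\max_j\|\sigma_j-\sigma_j'\|_2^2$. By Pinsker's inequality, the total variation distance between the two pilot samples is at most

$$C\sqrt m\,\max_j\|\sigma_j-\sigma_j'\|_2 .\tag{S4}$$

**Reduction to testing.** Suppose two priors give mixtures of pilot distributions within total variation distance $1/4$. Suppose that, with prior probability tending to one, the distribution lies in the class. Suppose also that, with prior probability tending to one, a real functional is at least $x+z$ under the first prior and at most $x-z$ under the second.

Comparing an estimate with $x$ defines a test, whose two error probabilities sum to at least $3/4$. So, under some distribution in the class, the estimate errs by at least $z$ with probability at least $3/8-o(1)$.

**Fixed functions.** Write $|v|=v_1+\dots+v_q$ and $\bar v=(1,\dots,1)-v$. Let $\chi_0,\chi_1,\chi_2$ be translates of one smooth $[0,1]$-valued function, equal to one on congruent cubes $Q_0,Q_1,Q_2$. Take their supports inside $[0,1]^q$, disjoint from each other and from the corner sets $\{|v|\le4r\}$ and $\{|\bar v|\le4r\}$.

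If these five sets are small enough, there is a smooth $\bar\rho:[0,1]^q\to(0,1]$ such that

- $E\bar\rho=\varpi$;
- $\bar\rho=1/2$ on the support of $\chi_0$;
- $\bar\rho=1$ on the other four sets.

Let $\zeta$ be a smooth $[0,1]$-valued function that equals one on $[0,1]$ and zero on $[2,\infty)$. Put

$$\varphi(v)=\zeta(|v|/r)-\zeta(|\bar v|/r),\qquad k(v)=|v|^{s'}\zeta\{|v|/(2r)\}+|\bar v|^{s'}\zeta\{|\bar v|/(2r)\}.$$

Then $E\varphi=0$. The function $k$ is $s$-Hölder, and it is smooth on the cube when $s\ge1$.

**Random functions.** Divide each of $Q_1,Q_2$ into subcubes of side $\ell$, where $m\ell^{2s+q}\to c_0$ for a small constant $c_0>0$. Fix a smooth nonzero function $0\le h\le1$ supported inside the unit cube, and let $h_i$ be its rescaled copy on subcube $i$. For $X_i\in[-1,1]$ and a nonrandom $p\in[0,E\chi_0/8]$, set

$$u=\Big(1+\ell^s\sum_iX_ih_i\Big)^{1/2}-1,\qquad \Gamma=\frac{Eu_-+p}{E\chi_0},\qquad \bar\sigma=\bar\rho+k+u+\Gamma\chi_0,$$

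where $x_-=\max(-x,0)$. For large $m$, $\Gamma\le1/4$, and $\bar\sigma$ is bounded away from zero with uniformly bounded Hölder norm of order $s$. Moreover,

$$\min(\bar\sigma,1)=\bar\rho-u_-+\Gamma\chi_0,\qquad E\min(\bar\sigma,1)=\varpi+p .\tag{S5}$$

Define $\Lambda=E[(\chi_1-\chi_2)/(1-u_-)]$.

**Lemma S2.** *Suppose the $\mu_j$ are nonrandom and, for each $j$, either $\sigma_j$ or $\sigma_j^2-\bar\sigma^2$ is nonrandom. Suppose $c\le\sigma_j^2\le A^2/2$ for all values of the $X_i$. If $c_0$ is small enough in terms of these constants, there are two priors on $(X_i)$ and a number $\Delta$ such that:*

*(a) $c\Delta_m\le\Delta\le Cm^{-\delta}$, and $\Lambda/\Delta$ tends in probability to $1$ under the first prior and to $-1$ under the second;*

*(b) the mixtures of pilot distributions are within total variation distance $1/4$ for large $m$.*

*The priors and $\Delta$ do not depend on $p$ or on the nonrandom functions in the hypothesis.*

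*Proof.* Let $J=2M$ with $M=\lceil\log m\rceil$. The positive and negative parts of the signed measure that puts mass

$$2^{1-J}(-1)^i\binom Ji\quad\text{at}\quad (i-M)/M,\qquad i=0,\dots,J,$$

are probability measures on $[-1,1]$. Their moments of order below $J$ agree, since a $J$th difference annihilates polynomials of lower degree. The sum $\sum_i(-1)^i\binom Ji(M-i)_+$ is the coefficient of $t^M$ in $t(1-t)^{J-2}$. We can therefore label the two measures $\nu_+,\nu_-$ so that

$$g_J:=\int x_-\,d\nu_+-\int x_-\,d\nu_-=\frac{2^{1-J}}M\binom{J-2}{M-1}\ge J^{-2}.$$

Under the first prior, draw the $X_i$ independently from $\nu_+$ in $Q_1$ and from $\nu_-$ in $Q_2$. Exchange the two measures under the second prior.

On subcube $i$, $1/(1-u_-)=1+\ell^s(X_i)_-h_i/2+O(\ell^{2s})$. Chebyshev's inequality gives

$$\Lambda=\pm\Delta+O_P(\ell^{s+q/2})+O(\ell^{2s}),\qquad \Delta=\tfrac12\ell^sg_J\,\mathrm{vol}(Q_1)\int h .$$

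This proves (a).

By symmetry, $\Gamma$ has the same mean under both priors. Its variance is at most $C\ell^{2s+q}$. By (S4), replacing $\Gamma$ with its mean changes each mixture by at most $C\sqrt{c_0}$, which we make smaller than $1/16$.

Make this replacement and condition on the sampled values of $V$. Outcomes in different subcubes are now independent. Outcomes outside $Q_1\cup Q_2$ are independent of them and have the same distribution under both priors. By the Chernoff bound, every subcube contains at most $2m\ell^q$ subjects with probability tending to one.

In one subcube, only the indicators $1\{Y_j\ne\mu_j(V)\}$ carry information about $X_i$, and their success probabilities are affine in $X_i$. The likelihood ratio relative to $X_i=0$ is therefore $\prod_l(1+X_ie_l)$. Under $X_i=0$, the $e_l$ are independent and centered, with variances at most $C\ell^{2s}$. For small $c_0$, these variances sum to at most one.

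Products of distinct sets of the $e_l$ are orthogonal. Expanding and using the matched moments, the squared $L_2$ distance between the two mixed likelihood ratios is at most

$$4\sum_{l\ge J}1/l!\le8/J!.$$

There are at most $m$ subcubes, and $m/\sqrt{J!}\to0$. Summing the total variation distances over the subcubes proves (b). ∎

## S2 Technical details

### S2.1 Proof of Theorem 1

We have $H_{\mathcal G}(w)=\max_\rho\{-\sum_jw_jF_j(\rho)\}$. Thus $(-F_j(r_w))_j$ is a subgradient, and it is continuous in $w$. The same holds for $\tilde H_{\mathcal G}$. By Lemma S1, the two subgradients differ by at most $C\varepsilon$.

Integration along segments shows that $H_{\mathcal G}-\tilde H_{\mathcal G}$ is $C\varepsilon$-Lipschitz. For a minimizer $\tilde w$ of $\tilde H_{\mathcal G}$,

$$L\|\tilde w-w_{\mathcal G}\|^2\le(H_{\mathcal G}-\tilde H_{\mathcal G})(\tilde w)-(H_{\mathcal G}-\tilde H_{\mathcal G})(w_{\mathcal G})\le C\varepsilon\|\tilde w-w_{\mathcal G}\| .$$

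Lemma S1 now gives the upper bound.

For the lower bound, take rescaled copies $h',h''$ of $h$ on two disjoint subcubes of $Q_0$ of side $\ell$. Give every component the standard deviation $\sigma=\bar\rho\pm\ell^s(h'-h'')$. Let $\mu_1(v)=v_1$ and $\mu_j=0$ for $j>1$. Then $r_w=N(\sigma)=\sigma$ for all $w$, and

$$H_{\mathcal G}(w)=\varpi^{-1}\mathrm{Var}[\sigma(V)]\sum_jw_j/b_j .$$

Since $b_1=b_j+1/12$ for $j>1$, this exceeds its minimum by at least $c(1-w_1)$. So Condition 3 holds.

The two choices of sign give rules that differ by $c\ell^s\asymp m^{-\delta}$ at some point. By (S4), their pilot distributions are within distance $1/4$ when $c_0$ is small. The reduction to testing completes the proof. ∎

### S2.2 Proof of Theorem 2

Let $H_j(w)=F_j(\pi_w)$. These functions are convex with Lipschitz gradients. By Lemma S1, their values and gradients differ from those of $\tilde H_j$ by at most $C\varepsilon$.

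Let $\tilde w$ minimize $\tilde H_{\mathcal C}$, and put $x=\|\tilde w-w_{\mathcal C}\|$. Condition 2 gives $Lx^2\le C\varepsilon$, which proves the first assertion.

For the rest of this proof, constants may depend on $P$, and we may assume that $\varepsilon$ is small. We use the bound of Hoffman (1952): the distance to the nonempty solution set of a fixed finite system of linear equalities and inequalities is at most a constant times the largest violation. The only solution of $\pi_w=\rho_{\mathcal C}$ in $\mathcal W$ is $w_{\mathcal C}$, so

$$x\le C\|\pi_{\tilde w}-\rho_{\mathcal C}\|_2 .\tag{S6}$$

Let $\mathcal L(w,\lambda)=\sum_j\lambda_jH_j(w)$ on $\mathcal W\times\mathcal W^\dagger$. By the minimax theorem, $\tilde{\mathcal L}$ has a saddle point $(\tilde w,\tilde\lambda)$. Likewise, the set of $\lambda\in\mathcal W^\dagger$ for which $(w_{\mathcal C},\lambda)$ is a saddle point of $\mathcal L$ is nonempty. It is defined by

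$$\lambda_j=0\ \text{ if }H_j(w_{\mathcal C})<H_{\mathcal C}(w_{\mathcal C}),\qquad \sum_j\lambda_j\nabla H_j(w_{\mathcal C})^{\rm T}(e-w_{\mathcal C})\ge0\ \text{ for each vertex }e\text{ of }\mathcal W .$$

For small $\varepsilon$, $\tilde\lambda$ satisfies the equalities because $x\le C\sqrt\varepsilon$. It violates the inequalities by at most $C(\varepsilon+x)$. Hence some $\lambda$ in this set has $\|\lambda-\tilde\lambda\|\le C(\varepsilon+x)$.

We have $\mathcal L(w_{\mathcal C},\lambda)=\mathcal L(w_{\mathcal C},\tilde\lambda)$ and $\tilde{\mathcal L}(\tilde w,\lambda)\le\tilde{\mathcal L}(w_{\mathcal C},\tilde\lambda)$. Together with (S1) and (S6), these give

$$cx^2\le\mathcal L(\tilde w,\lambda)-\mathcal L(w_{\mathcal C},\lambda)\le(\mathcal L-\tilde{\mathcal L})(\tilde w,\lambda)-(\mathcal L-\tilde{\mathcal L})(w_{\mathcal C},\tilde\lambda)\le C\varepsilon(\varepsilon+x).$$

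Thus $x\le C\varepsilon$, and the second assertion follows. ∎

### S2.3 Proof of Theorem 3

We keep a parameter $\eta$ free so that the construction also serves Theorem 4. For $0<\eta\le\eta_0$, let

$$T(v)=(\eta-|v|^{s'})_+,\qquad T'(v)=T(\bar v),\qquad p=ET\asymp\eta^{1/\gamma-1}.$$

Take $\eta_0<\min(r^{s'},1/2)$ small enough that $p\le E\chi_0/8$. Assume $\eta p\ge\Delta$. For a constant $a\ge1$, put

$$\beta=4a(\eta\Delta/p)^{1/2}.$$

We will use either $\eta=\eta_0$ or $\eta p=\Delta$, and in both cases $\beta\to0$. Define

$$\sigma_1^2=1+a\chi_1+\beta\varphi,\qquad \sigma_2^2=1+a\chi_2-\beta\varphi,\qquad \sigma_3=\bar\sigma-\eta\varphi,\qquad \sigma_4=\bar\sigma+\eta\varphi .$$

Let $\mu_1(v)=\mu_2(v)=a'v_1$ and $\mu_3=\mu_4=0$. Give any further component the same mean and variance functions as component 1.

The constants are chosen in the order $\eta_0,a,a',A,c_0$. For large $m$, Condition 1 and the hypotheses of Lemma S2 hold. Also $E\sigma_1^2=E\sigma_2^2$ and $b_1=b_2=:b$. We work on the event $\Delta/2\le|\Lambda|\le2\Delta$.

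**Step 1: the segment between $\rho_3$ and $\rho_4$.** We have $(\eta\varphi-k)_+=T$ and $(-\eta\varphi-k)_+=T'$. By (S5), both $\min(\sigma_3,1)$ and $\min(\sigma_4,1)$ have mean $\varpi$. They therefore equal $\rho_3$ and $\rho_4$, and

$$\rho^y:=y\rho_3+(1-y)\rho_4=\min(\bar\sigma,1)-yT-(1-y)T',\qquad 0\le y\le1 .$$

As $\eta\to0$ and $m\to\infty$, $\sigma_3$ and $\sigma_4$ tend uniformly to $\bar\rho+k$, and $\rho^y$ tends uniformly to $\bar\rho=N(\bar\rho+k)$. Since $\bar\rho\ne\rho_0$, this limiting rule strictly improves on the benchmark. So we can fix $\eta_0$ and $c_*>0$ such that $F_3(\rho^y),F_4(\rho^y)\le-c_*$ for all $y$ and all large $m$.

Once $a$ is fixed, choose $a'$ so large that $E\sigma_1^2/(\varpi b)<c_*$. Then $F_1,F_2>-c_*$, and $F=\max(F_1,F_2)$ on the segment.

**Step 2: the point where the criteria tie.** Put

$$I(y)=E[(1-yT)^{-1}-1],\qquad S(y)=I(y)+I(1-y),\qquad D(y)=I(y)-I(1-y).$$

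Since $\varphi=1$ where $T>0$ and $\varphi=-1$ where $T'>0$,

$$b(F_1+F_2)(\rho^y)=\text{const}+2S(y),\qquad b(F_1-F_2)(\rho^y)=a\Lambda+2\beta D(y).$$

As $T\le\eta\le1/2$, we have $p\le I'\le4p$ and $0\le I''\le16\eta p$. Thus

$$D(1/2)=0,\qquad 2p\le D'\le8p,\qquad |S'(y)|\le32\eta p\,|y-1/2| .$$

It follows that $F_1=F_2$ at a point $\rho^*=\rho^{y^*}$, where $1/2-y^*$ has the sign of $\Lambda$ and

$$\frac1{128}\Big(\frac\Delta{\eta p}\Big)^{1/2}\le|y^*-1/2|\le\frac18\Big(\frac\Delta{\eta p}\Big)^{1/2}.\tag{S7}$$

Let $\theta=-S'(y^*)/\{\beta D'(y^*)\}$. Then $|\theta|\le16\eta|y^*-1/2|/\beta\le1/2$. Take $\lambda=((1+\theta)/2,(1-\theta)/2,0,\dots,0)$. The derivative of $F_\lambda$ at $\rho^*$ vanishes along the segment, and $F_\lambda(\rho^*)=F(\rho^*)$.

**Step 3: the other vertices.** Let $\rho\in\{\rho_0,\rho_1,\rho_2\}$. Multiplied by $b$, the derivative of $F_\lambda$ at $\rho^*$ toward $\rho$ is

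$$E\big[\{1+\theta\beta\varphi+a\lambda_1\chi_1+a\lambda_2\chi_2\}(\rho^*-\rho)/\rho^{*2}\big].\tag{S8}$$

On the supports of $\chi_1$ and $\chi_2$, we have $\rho^*=1-o(1)$ and $\rho\le1$. On at least one of these supports, $\rho\le\varpi+o(1)$. For example, on the support of $\chi_2$ we have $\sigma_1\le\{1+o(1)\}\inf\sigma_1$, and so $\rho_1\le\{1+o(1)\}\inf\rho_1\le\varpi+o(1)$ there.

Hence (S8) is at least

$$a(1-\varpi)E\chi_1/4-2/(\inf\rho^*)^2-o(1).$$

The rule $\rho^*$ has a positive lower bound that does not involve $a$. Fix $a$ so that this expression is at least one for large $m$.

**Step 4: optimality and growth.** For $w\in\mathcal W$, let $z=1-w_3-w_4$ be the total weight on the other vertices, including the benchmark. Steps 2 and 3 and (S1) give

$$F(\pi_w)-F(\rho^*)\ge F_\lambda(\pi_w)-F_\lambda(\rho^*)\ge z/b+c\|\pi_w-\rho^*\|_2^2 .\tag{S9}$$

Therefore $\rho_{\mathcal C}=\rho^*$.

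Now take $\eta=\eta_0$. Then $\|T-T'\|_2$ is a positive constant, and

$$|w_3-y^*|\,\|T-T'\|_2\le\|\pi_w-\rho^*\|_2+z .$$

The right side of (S9) is thus at least $c\{z+(w_3-y^*)^2\}$. This is at least $c\|w-w_{\mathcal C}\|^2$, where $w_{\mathcal C}=(0,0,y^*,1-y^*,0,\dots,0)$. So Condition 2 holds with a constant independent of $m$.

Finally, $E[\varphi\rho_{\mathcal C}]=(1-2y^*)p$ has the sign of $\Lambda$. By (S7), its absolute value is at least $c\sqrt\Delta$. The functional $\rho\mapsto E[\varphi\rho]$ is 1-Lipschitz in $L_1$. Lemma S2 and the reduction to testing give the lower bound $\sqrt{\Delta_m}=m^{-\delta/2}/\log m$. ∎

### S2.4 Proof of Theorem 4

**Upper bound for the constrained rule.** Since $|\tilde H_{\mathcal C}-H_{\mathcal C}|\le C\varepsilon$, inequality (S2) gives $\|\pi_{\tilde w}-\rho_{\mathcal C}\|_2^2\le C\varepsilon$. Apply (S3) and add $\|\tilde\pi_{\tilde w}-\pi_{\tilde w}\|_\infty\le C\varepsilon$.

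**Upper bound for the global rule.** Condition on the first half of the pilot. Then $E[R_j\mid V]=\sigma_j^2(V)+O(\varepsilon^2)$. Also $b_j=(\varpi^{-1}-1)E\sigma_j^2+\mathrm{Var}[Y_j]$.

The functions $R_j(1/\tilde r_w-1/\varpi)$ are uniformly bounded and Lipschitz in the finite-dimensional index $w$. The expected supremum of the deviations of their sample averages is therefore at most $Cm^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Uniformly over $\mathcal M$,

$$e_m:=\max_j\sup_w|\hat F_j(\tilde r_w)-F_j(\tilde r_w)|=O_P(\varepsilon_m^2+m^{-1/2}).$$

Let $g(w)=(F_j(\tilde r_w))_j$. By Brouwer's theorem, the map sending $w$ to the Euclidean projection of $w+g(w)$ on $\mathcal W^\dagger$ has a fixed point $\lambda$. It satisfies $g(\lambda)^{\rm T}(w-\lambda)\le0$ for all $w\in\mathcal W^\dagger$. Hence $F(\tilde r_\lambda)=F_\lambda(\tilde r_\lambda)$.

We have $F_\lambda(r_\lambda)\le F(\rho_{\mathcal G})$, and $\tilde r_\lambda$ minimizes $E[\tilde\sigma_\lambda^2/\rho]$. Therefore

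$$F(\tilde r_\lambda)-F(\rho_{\mathcal G})\le E[\sigma_\lambda^2(1/\tilde r_\lambda-1/r_\lambda)]\le E[(\sigma_\lambda^2-\tilde\sigma_\lambda^2)(1/\tilde r_\lambda-1/r_\lambda)]\le C\varepsilon^2 .$$

It follows that $F(\tilde r_{\hat w})-F(\rho_{\mathcal G})\le C\varepsilon^2+2e_m$. By (S2) and Lemma S1, $\|r_{\hat w}-\rho_{\mathcal G}\|_2^2\le C(\varepsilon^2+e_m)$. Apply (S3) and add $\|\tilde r_{\hat w}-r_{\hat w}\|_\infty\le C\varepsilon$. The last term is absorbed because $\gamma<1/2$.

**Lower bound for the constrained rule.** In Section S2.3, choose $\eta$ so that $\eta p=\Delta$. Then $\eta\asymp\Delta^\gamma$. By (S9), $\rho_{\mathcal C}(0)=1-y^*\eta$. By (S7), the difference $\rho_{\mathcal C}(0)-(1-\eta/2)$ has the sign of $\Lambda$ and absolute value at least $\eta/128$. Lemma S2 gives the lower bound $\Delta_m^\gamma$.

**Lower bound for the global rule.** Take $p=0$, so that $\rho^\circ=\min(\bar\sigma,1)$ has mean $\varpi$. Let $\chi$ be either $\chi_1-\chi_2$ or $\chi_0-\chi_1$. For $\eta\to0$ and $\beta=o(\eta)$, set

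$$f=\beta\chi+\eta\varphi,\qquad \sigma_1^2=\bar\sigma^2+f,\qquad \sigma_2^2=\bar\sigma^2-f .$$

Let all means be zero, and let $\sigma_j=\sigma_1$ for $j>2$. Since $Ef=0$, we have $b_1=b_2$, and $F_1(\rho)-F_2(\rho)$ has the sign of $E[f/\rho]$.

Let $\Omega$ be the part of the support of $\varphi$ where $k<\eta$. Its volume is at most $2\eta^{q/s'}$. For $j=1,2$, the function $\min(\sigma_j,1)$ differs from $\rho^\circ$ by $O(|\beta|)$ on the support of $\chi$, by $O(\eta)$ on $\Omega$, and nowhere else. Lemma S1(a) gives

$$|t_{\sigma_j}-1|+\|\rho_j-\rho^\circ\|_1\le C(|\beta|+\eta^{1+q/s'})=o(\eta).$$

On the support of $\varphi$, it follows that $\rho_j=1$ outside $\Omega$ and $1-\rho_j\le\eta$ inside $\Omega$. It also follows that

$$\rho_1(0)=1,\qquad \rho_2(0)=1-\eta/2+o(\eta).\tag{S10}$$

Using $E\varphi=0$ and $2|\beta|\eta^{1+q/s'}\le\beta^2+\eta^{1/\gamma}$, we obtain

$$\big|E[f/\rho_j]-\beta E[\chi/\rho^\circ]\big|\le C_1(\beta^2+\eta^{1/\gamma}),\qquad j=1,2 .\tag{S11}$$

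If $\beta E[\chi/\rho^\circ]$ exceeds the right side of (S11), then $F(\rho_1)=F_1(\rho_1)=\min F_1$. So $\rho_{\mathcal G}=\rho_1$. If it is below the negative of the right side, then $\rho_{\mathcal G}=\rho_2$ in the same way. We use this observation twice.

First take $\chi=\chi_1-\chi_2$, so that $E[\chi/\rho^\circ]=\Lambda$. Let $\beta=\Delta/(8C_1)$ and $\eta=\beta^{2\gamma}$. Then $\beta=o(\eta)$, and the right side of (S11) equals $\beta\Delta/4$. When $|\Lambda|\ge\Delta/2$, the sign of $\Lambda$ therefore determines whether $\rho_{\mathcal G}$ is $\rho_1$ or $\rho_2$. Lemma S2 and (S10) give the lower bound $\Delta_m^{2\gamma}$.

Next take $u=0$ and $\chi=\chi_0-\chi_1$, so that $E[\chi/\rho^\circ]=E\chi_0$. Let $\beta=\pm c_1m^{-1/2}$ and $\eta^{1/\gamma}=|\beta|E\chi_0/(2C_1)$. For large $m$, the sign of $\beta$ determines whether $\rho_{\mathcal G}$ is $\rho_1$ or $\rho_2$. By (S4), the two pilot distributions are within distance $1/4$ for small $c_1$. Then (S10) gives the lower bound $m^{-\gamma/2}$.

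Taking the larger of the two bounds completes the proof. ∎
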